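# Preferences Single-Peaked on a Tree: How Many Votes Reveal a Nice Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some hard voting rules become tractable when preferences are single-peaked on a 'nice' tree. To find out in advance whether the tree is nice, Sliwinski and Elkind identify it from $O(m\log m)$ uniformly random single-peaked votes, where $m$ is the number of candidates. In the same model, we determine how far this bound can be improved when only a measure of niceness is wanted. Fix an approximation factor $\alpha\ge1$. For the maximum degree there is no asymptotic improvement: $\Theta(m\log m)$ votes are needed. For pathwidth, measured by bag size, the answer is $\Theta(m^{1/\lfloor\alpha\rfloor}\log m)$, so the exponent drops exactly at the integers. The same holds for the diameter, up to a factor of $O((\log\log m)^2)$. In contrast, $\Theta(\log k)$ votes are necessary and sufficient to decide whether the tree has at most $k$ leaves, for any $m\ge k+2$.

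## 1 Introduction

Many difficulties of preference aggregation disappear when the votes belong to a restricted domain. One such domain consists of the preferences that are single-peaked on a tree [Demange, 1982], and its algorithmic value depends on the shape of the tree. For example, the Chamberlin–Courant rule with Borda scores is NP-hard on general trees, but tractable if the number of leaves or of internal vertices is bounded [Peters *et al.*, 2022]. This has led to algorithms that, given all the votes, find a suitable tree minimising one of five measures of niceness: the number of leaves, the number of internal vertices, the diameter, the pathwidth or the maximum degree [Peters and Elkind, 2016; Peters *et al.*, 2022].

Sliwinski and Elkind [2019] observe that an election authority must choose its voting rule before collecting the votes, and so has to judge the tree from a sample. They show that $O(m\log m)$ uniformly random single-peaked votes identify any tree on $m$ candidates with high probability. However, the authority only needs to know how nice the tree is. To our knowledge, for each of the five measures, identifying the whole tree has been the best available way to answer this question on general trees, and no lower bounds have been published.

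**Our contribution.** We prove lower bounds for all five measures, together with polynomial-time algorithms that match or nearly match them. Table 1 summarises the results.

| Task | Necessary | Sufficient | Theorems |
|---|---|---|---|
| Maximum degree within factor $\alpha$ | $\Omega(m\log m)$ | $O(m\log m)$ (known) | 6 |
| Pathwidth $+\,1$ within factor $\alpha$ | $\Omega(m^{1/r}\log m)$ | $O(m^{1/r}\log m)$ | 5, 10 |
| Diameter within factor $\alpha$ | $\Omega\Big(\frac{m^{1/r}\log m}{(\log\log m)^{1+1/r}}\Big)$ | $O(m^{1/r}\log m)$ | 5, 10 |
| Exact number of leaves or internal vertices | $\Omega(\log m)$ | $O(\log m)$ | 7, 11 |
| At most $k$ leaves? ($2\le k\le m-2$) | $\Omega(\log k)$ | $O(\log k)$ | 7, 11 |

Table 1: Worst-case number of uniformly random votes for success probability $2/3$. Here $\alpha\ge1$ is fixed and $r=\lfloor\alpha\rfloor$.

Thus, the bound of Sliwinski and Elkind is optimal even for estimating the maximum degree within a factor of $1000$, or the pathwidth within a factor of $1.99$. At factor $2$, the cost of estimating pathwidth $+\,1$ or the diameter falls to roughly $\sqrt m$, and it stays there until factor $3$. On the other hand, the authority can test for a bounded number of leaves with a bounded number of votes.

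Our lower bounds hide a rearranged branch among many identical branches. Our algorithms attach artificial arrival times to the votes and use them to estimate the sizes of subtrees.

The closest subsequent work is by Kraiczy and Elkind [2022], who learn a single-peaked axis from a number of votes independent of $m$; there the tree is known to be a path. Estimating a parameter without reconstructing the graph has been studied with other kinds of data. Abrahao *et al.* [2013] use timestamped cascades in which all edges have the same delay distribution. They estimate degree distributions, and they recover trees from logarithmically many cascades, which our lower bounds rule out for votes. Burova *et al.* [2026] test the diameter, maximum degree and number of leaves of a tree using covariance queries.

## 2 Preliminaries

Let $C$ be a set of $m\ge3$ candidates. A *vote* $v$ is a ranking of $C$, and its first candidate $v[1]$ is its *top*. A vote is *single-peaked on* a tree $T$ with vertex set $C$ if each of its initial segments is connected in $T$. We write $\mathcal U(T)$ for the uniform distribution on such votes. For an edge $xy$, let $s(x,y)$ be the size of the component of $T-xy$ that contains $y$.

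We use three facts from Sliwinski and Elkind [2019, Lemmas 1, 3 and 4]. The last one also appears, in different language, in the work of Shah and Zaman [2011].

- **(F1)** A vote with top $z$ is single-peaked on $T$ if and only if, with $T$ rooted at $z$, every other vertex is ranked below its parent.
- **(F2)** Let $v\sim\mathcal U(T)$. Given a nonempty initial segment of $v$, root $T$ at $v[1]$. The next candidate is drawn from the unranked vertices whose parents are ranked, with probability proportional to subtree size.
- **(F3)** For every edge $xy$ we have $\Pr(v[1]=y)/\Pr(v[1]=x)=s(x,y)/s(y,x)$.

A *path decomposition* of a graph is a sequence of vertex sets (*bags*) such that every edge lies in some bag and the bags containing any given vertex form a nonempty interval. Let $\omega(T)$ be the least possible size of the largest bag. The *pathwidth* is $\mathrm{pw}(T)=\omega(T)-1$, and it does not increase when taking minors. It is computable in polynomial time on forests, and the complete ternary tree of height $h$ has pathwidth $h$ [Ellis *et al.*, 1994; Kinnersley, 1992].

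An *$\alpha$-estimate* of a parameter $f(T)$ is a number $X$ with $X\le f(T)\le\alpha X$. A procedure *$\alpha$-estimates $f$ with $n$ votes* if, for every tree $T$ on $C$, it turns $n$ independent votes from $\mathcal U(T)$ into an $\alpha$-estimate with probability at least $2/3$. The same convention applies to decision problems. Our lower bounds allow unlimited computation. In our algorithms, real arithmetic and drawing an exponential random variable count as elementary operations.

We write $d_{TV}$ for total variation distance, $\mu^n$ for the law of $n$ independent samples from $\mu$, and $\mathrm{Exp}(s)$ for the exponential distribution with rate $s$. A sum $\Gamma$ of $n$ independent $\mathrm{Exp}(1)$ variables satisfies the standard bounds

$$\Pr(\Gamma>x)\le 2^ne^{-x/2},\qquad \Pr(\Gamma<n/2)\le(\sqrt e/2)^n,\qquad \Pr(\Gamma\le n)\ge 1/2. \tag{1}$$

## 3 Votes with Arrival Times

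In this section we recast (F2) as a race of exponential clocks, which is a standard device. What matters here is that the clock readings can be generated without knowing the tree.

Given a vote $v$, draw independent variables $g_j\sim\mathrm{Exp}(m-j)$ for $j=1,\dots,m-1$. Define the *arrival times* by $t(v[1])=0$ and $t(v[j+1])=t(v[j])+g_j$. If the edge $xy$ leads from $x$ to $y$ away from the top, its *delay* is $t(y)-t(x)$.

**Lemma 1.** *Let $v\sim\mathcal U(T)$. Given the top, the delays are independent, and the delay of an edge leading from $x$ to $y$ has distribution $\mathrm{Exp}(s(x,y))$.*

*Proof.* Start instead from independent delays with these distributions, and sort the candidates by the resulting times. After $j$ arrivals, the next candidate is one of the waiting vertices whose parents have arrived. By memorylessness, their remaining delays are independent exponentials, with rates equal to their subtree sizes. These subtrees partition the waiting vertices, so the rates sum to $m-j$.

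Hence the next gap has distribution $\mathrm{Exp}(m-j)$. It is independent of the past and of the next candidate, who is chosen as in (F2). The two constructions therefore give the same joint law of $v$ and $t$. □

We also need to know that the top rarely lies in a small branch.

**Lemma 2.** *Let $xy$ be an edge with $s=s(x,y)<m/2$, and let $B$ be the component of $T-xy$ containing $y$. For $v\sim\mathcal U(T)$,*
$$\Pr(v[1]\in B)\le\frac{s}{m-2s}\Pr(v[1]=x).$$

*Proof.* We use induction on $s$. The components of $B-y$ have total size $s-1$. By the induction hypothesis and (F3),
$$\Pr(v[1]\in B)\le\Big(1+\frac{s}{m-2s}\Big)\Pr(v[1]=y)=\frac{m-s}{m-2s}\cdot\frac{s}{m-s}\Pr(v[1]=x).\qquad\square$$

## 4 Lower Bounds

Each of our lower bounds compares a fixed tree with a randomly modified one. The comparison uses the second-moment method for mixtures [see, e.g., Ingster and Suslina, 2003] in the following form.

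**Lemma 3.** *Let $\mu$ be a distribution on a finite set, let $0\le a\le1/2$ and $\beta\ge0$. Suppose that events $A_1,\dots,A_M$ satisfy $\mu(A_i)\ge1-a$ and, for $i\ne j$, $\mu(A_i\cap A_j)\le\mu(A_i)\mu(A_j)+\beta$. Then*
$$d_{TV}\Big(\mu^n,\ \frac1M\sum_i\mu(\cdot\mid A_i)^n\Big)\le\sqrt{\frac{e^{2an}}{M}+e^{4\beta n}-1}.$$

*Proof.* The density of the mixture with respect to $\mu^n$ is
$$\Lambda=\frac1M\sum_i\frac{\mathbf 1[\text{all $n$ samples lie in }A_i]}{\mu(A_i)^n}.$$
It has mean $1$. Separating diagonal and off-diagonal terms gives
$$\mathbb E\Lambda^2\le(1-a)^{-n}/M+(1+4\beta)^n\le e^{2an}/M+e^{4\beta n}.$$
The distance equals $\frac12\mathbb E|\Lambda-1|$, which is at most $\sqrt{\mathbb E\Lambda^2-1}$. □

### 4.1 Diameter and Pathwidth

**Intuition.** By Lemma 1, edges leading to large subtrees have short delays. If we slide a branch along a few edges whose subtrees are $K$ times larger than the branch, only about one vote in $K$ is affected. If the branch is one of $K$ identical branches, the move goes unnoticed for about $K\log K$ votes. A tree with about $K^r$ vertices has room for branches of $r+1$ different scales. Stacking these on top of each other multiplies the diameter or the pathwidth by almost $r+1$.

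The top of a vote could give the move away, so we keep it at a distance. Let $1\le\lambda\le m/12$. A tree is *$\lambda$-anchored* if it consists of:

- a subtree $Z$, the *body*, with root $o$ and at most $m/4$ vertices;
- a path of $\lambda$ edges that starts at $o$ and leads out of the body;
- all remaining vertices, attached as leaves to the far end of this path.

**Lemma 4.** *Let $T$ be $\lambda$-anchored. Let $B_1,\dots,B_M$ be distinct components of $Z-o$, each of size at most $b$, and let $c_i$ be the neighbour of $o$ in $B_i$. Let $x\in Z-o$ lie outside these components, at distance at most $\ell$ from $o$, and suppose that the subtree of $Z$ rooted at $x$ has at least $w$ vertices. Obtain $T_i$ from $T$ by replacing the edge $oc_i$ with $xc_i$. Put $\pi=2^{1-\lambda}$ and $\eta=b\ell/w$. If $\eta\le1/4$, then*
$$d_{TV}\Big(\mathcal U(T)^n,\ \frac1M\sum_i\mathcal U(T_i)^n\Big)\le2n\pi\eta+\sqrt{\frac{e^{4n\eta}}M+e^{4n(\pi\eta+2\eta^2)}-1}.$$

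*Proof.* We first locate the top, in any of the trees $T,T_1,\dots,T_M$. Each of the $\lambda$ edges of the anchoring path has at most $m/3$ vertices on the side of $o$. So (F3) gives $\Pr(v[1]=o)\le2^{-\lambda}$. Applying Lemma 2 to the components of $Z-o$, and then to $B_i$, we obtain
$$\Pr(v[1]\in Z)\le\tfrac32\cdot2^{-\lambda}\le\pi,\qquad \Pr(v[1]\in B_i)\le\frac{2b}{m}\pi\le\frac{\pi\eta}2. \tag{2}$$
The last inequality uses $w\le m/4$.

Let $A_i$ be the set of votes single-peaked on $T$ that rank both $o$ and $x$ above $c_i$. By (F1), replacing $T$ with $T_i$ in this definition gives the same set.

Consider $v\sim\mathcal U(T)$, and condition on a top outside $B_i$. Then $v\notin A_i$ exactly when the delay of $oc_i$ is smaller than $Y=\max\{t(x)-t(o),0\}$. This delay is independent of $Y$ and has rate at most $b$. Further, $Y$ is at most the total delay of those edges of the $o$–$x$ path that are traversed towards $x$. There are at most $\ell$ of them, each with rate at least $w$. Hence $\mathbb EY\le\ell/w$ and $\mathbb EY^2\le2\ell^2/w^2$.

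It follows that $A_i$ fails with conditional probability at most $b\,\mathbb EY\le\eta$. Given a top outside $B_i\cup B_j$, where $i\ne j$, both $A_i$ and $A_j$ fail with probability at most $b^2\,\mathbb EY^2\le2\eta^2$. Together with (2), this yields
$$\Pr(v\notin A_i)\le2\eta,\qquad\Pr(v\notin A_i\text{ and }v\notin A_j)\le\pi\eta+2\eta^2.$$
Two events have the same covariance as their complements. So Lemma 3 applies to $\mu=\mathcal U(T)$ with $a=2\eta$ and $\beta=\pi\eta+2\eta^2$.

Now consider $v\sim\mathcal U(T_i)$. If the top is outside $Z$, then $v\in A_i$. Given a top in $Z\setminus B_i$, we have $v\notin A_i$ only if the delay of $xc_i$ is smaller than $t(o)-t(x)$. Edges of the body traversed towards $o$ have rate at least $3m/4\ge w$, so this has probability at most $\eta$, as before. By (2), $\Pr(v\notin A_i)\le2\pi\eta$.

Conditioned on $A_i$, both $\mathcal U(T_i)$ and $\mu$ are uniform on $A_i$. Therefore $d_{TV}(\mathcal U(T_i)^n,\mu(\cdot\mid A_i)^n)\le2n\pi\eta$, and the triangle inequality completes the proof. □

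**Theorem 5.** *Fix an integer $r\ge1$ and a real number $1\le\alpha<r+1$. A procedure that $\alpha$-estimates $\mathrm{pw}$ or $\omega$ needs $\Omega(m^{1/r}\log m)$ votes. A procedure that $\alpha$-estimates the diameter needs $\Omega\big(m^{1/r}\log m/(\log\log m)^{1+1/r}\big)$ votes.*

*Proof.* Let $m$ be large and put $\lambda=\lceil2\log_2\ln m\rceil$. We choose a rooted tree $G$ of height $L-1$, whose vertices at depth $L-1$ are called *ports*.

- For the diameter, $L=\lambda$ and $G$ is a path rooted at one end.
- For pathwidth, $G$ is a complete ternary tree, and $L$ is a constant with $(r+1)(L-1)>\alpha(L+2)$.

In both cases the number $P$ of ports is a constant. Let $K=\lfloor(m/(52PL))^{1/r}\rfloor$. A *block of level $j$* is a copy of $G$ with $LK^j$ new leaves attached to each port. It has at most $2PLK^j$ vertices.

*The flat tree.* Take two blocks of level $r$ and $2K$ blocks of each level $0,\dots,r-1$, and join their roots to a new vertex $o$. The result has at most
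$$1+4PLK^r+4PL(K+\dots+K^r)\le13PLK^r\le m/4$$
vertices. Let $T^{\mathrm{flat}}$ be a $\lambda$-anchored tree on $C$ with this body.

*The stacked tree.* Declare the two blocks of level $r$ *placed*. For $j=r-1,\dots,0$, go through the ports $x$ of all placed blocks of level $j+1$. For each such port, choose an unplaced block of level $j$ uniformly at random, move it from $o$ to $x$, and declare it placed. After $2(P+\dots+P^r)=O(1)$ moves we obtain a random tree $T^{\mathrm{stack}}$.

*The samples are close.* Given the earlier choices, each move is covered by Lemma 4, with
$$M\ge K,\quad b=2PLK^j,\quad \ell=rL,\quad w=LK^{j+1},\quad \eta=2PrL/K.$$
Suppose that
$$n\le\frac{\ln K}{8\eta}=\Theta\Big(\frac{m^{1/r}\log m}{L^{1+1/r}}\Big).$$
Then $e^{4n\eta}/M\le K^{-1/2}$, $n\pi\eta=O(1/\log m)$ and $n\eta^2\le\eta\ln K=o(1)$. So the bound in Lemma 4 is $o(1)$, uniformly over the earlier choices. Averaging over these choices and summing over the moves, we see that $\mathcal U(T^{\mathrm{flat}})^n$ is within distance $o(1)$ of the average of $\mathcal U(T^{\mathrm{stack}})^n$.

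*The parameters are far apart.* In the diameter construction, every vertex of $T^{\mathrm{flat}}$ is within distance $L+1$ of $o$, so its diameter is at most $2L+2$. The tree $T^{\mathrm{stack}}$ has two arms of $r+1$ blocks each, so its diameter is at least $2(r+1)L$. The ratio exceeds $\alpha$ for large $m$.

In the pathwidth construction, list the root-to-leaf paths of the flat body in depth-first order, then the edges of the anchoring path, and then the remaining edges. This is a path decomposition, so $\omega(T^{\mathrm{flat}})\le L+2$. In $T^{\mathrm{stack}}$, contracting the edges created by the moves produces a tree that contains a complete ternary tree of height $(r+1)(L-1)$. Hence $\mathrm{pw}(T^{\mathrm{stack}})>\alpha(L+2)$.

In each case the parameter $f$ satisfies $f(T^{\mathrm{stack}})>\alpha f(T^{\mathrm{flat}})$, whatever the random choices. A correct procedure must output $X\le f(T^{\mathrm{flat}})$ with probability at least $2/3$ on the flat tree, and with probability at most $1/3$ on the stacked tree. This contradicts the bound on the distance. □

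### 4.2 Maximum Degree and Number of Leaves

For the maximum degree, allowing a larger constant factor does not help.

**Theorem 6.** *For every fixed $\alpha\ge1$, a procedure that $\alpha$-estimates the maximum degree needs $\Omega(m\log m)$ votes.*

*Proof.* Fix an integer $\Delta>3\alpha$, let $m$ be large, and put $M=\lfloor\sqrt m\rfloor$. Take a path $u_1,\dots,u_{m-M\Delta}$. Among the vertices $u_j$ with $m/8\le j\le m/4$, choose $M$ disjoint *sites*, each consisting of $\Delta$ consecutive vertices. Attach one leaf to every vertex of every site. The resulting tree $T$ has maximum degree $3$. Obtain $T_i$ by moving all $\Delta$ leaves of site $i$ to the vertex $x_i$ of that site with the smallest index. Then $T_i$ has maximum degree $\Delta+2>3\alpha$.

Let $E$ be the event that the top is some $u_j$ with $j>m/4$. In each of our trees, consider the path from any other vertex to $u_{\lfloor0.3m\rfloor}$. It has at least $m/20-1$ edges, and by (F3) the probability of being the top at least doubles along each of them. So $E$ fails with probability $2^{-\Omega(m)}$.

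Let $\mu$ be $\mathcal U(T)$ conditioned on $E$, and let $A_i$ be the event that $x_i$ is ranked above all leaves of site $i$. By (F1), $\mu(\cdot\mid A_i)$ is $\mathcal U(T_i)$ conditioned on $E$.

Under $\mu$, the event $A_i$ depends only on the delays of the path edges and pendant edges of site $i$, and their rates do not depend on the top. Hence the events $A_i$ are independent. These path edges have rate at least $m/8$, and the pendant edges have rate $1$. So each leaf of the site precedes $x_i$ with probability at most $8\Delta/m$.

Apply Lemma 3 with $a=8\Delta^2/m$ and $\beta=0$. For $n\le(\ln M)/(4a)=\Theta(m\log m)$, the distance between $\mathcal U(T)^n$ and the average of the $\mathcal U(T_i)^n$ is at most $M^{-1/4}+n2^{-\Omega(m)}=o(1)$. We conclude as in Theorem 5. □

**Theorem 7.** *Deciding whether the tree has at most $k$ leaves needs $\Omega(\log k)$ votes, uniformly over $m\ge k+2$. In particular, computing the number of leaves or of internal vertices needs $\Omega(\log m)$ votes.*

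*Proof.* Let $T$ consist of a vertex $o$, $k$ leaves attached to $o$, and a path of $m-k-1$ further vertices hanging from $o$. It has $k+1$ leaves. Among the first $k$ leaves choose $M=\lfloor k/2\rfloor$ disjoint pairs $(c_i,d_i)$. Obtain $T_i$ by moving $d_i$ from $o$ to $c_i$; this tree has $k$ leaves.

Let $A_i$ be the set of votes single-peaked on $T$ that rank $c_i$ above $d_i$. By symmetry, under $\mathcal U(T)$ these events are independent and have probability $1/2$. By (F1), $A_i$ is also the set of votes single-peaked on $T_i$ that rank $o$ above $d_i$. A vote from $\mathcal U(T_i)$ can thus miss $A_i$ only if its top is $c_i$ or $d_i$. By Lemma 2, for $m>4$ this has probability at most $2/(m-4)$.

By Lemma 3, the distance between $\mathcal U(T)^n$ and the average of the $\mathcal U(T_i)^n$ is at most $2n/(m-4)+\sqrt{e^n/M}$. For $n\le\frac12\ln k$ this tends to $0$ as $k\to\infty$. The last claim is the case $k=m-2$. □

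## 5 Estimation Algorithms

We now show that the bounds of Section 4 are tight or nearly so. Suppose that we are given $n$ independent votes from $\mathcal U(T)$. Equip them independently with arrival times $t_1,\dots,t_n$, and let $\tau(c)=\sum_it_i(c)$. We say that $x$ *dominates* $y$ if every vote ranks $x$ above $y$. Let $H$ be the set of undominated candidates. The following elementary observation shows that the induced subgraph $T[H]$ can be read off the sample.

**Lemma 8.** *The set $H$ is the vertex set of the smallest subtree containing all tops. Distinct candidates $x,y\in H$ are adjacent if and only if every other candidate is ranked below both of them in some vote.*

*Proof.* A vertex outside that subtree is dominated by its neighbour in the direction of the subtree. If $x$ is in the subtree and $y\ne x$, then some top lies outside the component of $T-x$ containing $y$. The corresponding vote ranks $x$ above $y$.

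If $x,y\in H$ are not adjacent, an inner vertex of the path between them is never ranked below both. If they are adjacent, there is a top on each side of the edge $xy$. Any other candidate is ranked below both $x$ and $y$ in a vote whose top is on the opposite side. □

Root $T$ at a vertex of $H$. For $c\notin H$, let $p(c)$ be its parent, let $T_c$ be its subtree, and put $s(c)=|T_c|$. For $c\in H$, put $s(c)=m$. These objects are determined by the tops. Given the tops, Lemma 1 has the following consequences.

- All delays in all votes are independent.
- For $c\notin H$, the edge from $p(c)$ to $c$ has rate $s(c)$ in every vote, and its delay affects only the arrival times in $T_c$.
- Every edge incident to a vertex $x$ has rate at most $s(x)$.

### 5.1 Diameter and Pathwidth

**Intuition.** The construction of Theorem 5 uses edges at which the subtree size drops sharply. Algorithm 1 recovers all other edges. Its guess for a parent is a continuous version of the lowest-Borda-score rule of Sliwinski and Elkind [2019]. With few votes, some guesses may be wrong. The algorithm therefore estimates the subtree sizes and uses them to discard the guesses it cannot trust.

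**Algorithm 1** Find a subforest of $T$, given $K\ge1$

1. $F\leftarrow$ the graph on $C$ with the edges of $T[H]$
2. $\sigma(c)\leftarrow m$ for each $c\in H$
3. **for** each $c\notin H$: $q(c)\leftarrow$ the candidate with the largest $\tau$ among those dominating $c$
4. **for** each $c\notin H$: $\sigma(c)\leftarrow n/(\tau(c)-\tau(q(c)))$
5. **for** each $c\notin H$ with $\sigma(q(c))\le8K\sigma(c)$: *accept* $c$ and add the edge $cq(c)$ to $F$
6. **return** $F$

**Lemma 9.** *Let $0<\delta<1$ and $n\ge768K\ln(3m^2/\delta)$. With probability at least $1-\delta$, every accepted $c$ has $q(c)=p(c)$, and every $c\notin H$ with $s(p(c))\le Ks(c)$ is accepted.*

*Proof.* Condition on the tops. Fix $c\notin H$ and $f\notin T_c$, and write $s=s(c)$ and $p=p(c)$. We consider three bad events.

(a) *$\tau(c)-\tau(p)>2n/s$.* By (1), this has probability at most $(2/e)^n$.

(b) *$f$ dominates $c$ and $\tau(c)-\tau(f)<n/(4s)$.* Condition on the delays of all edges other than $pc$. The vector $(t_i(c)-t_i(f))_{i\le n}$ then has density at most $s^n$. The event confines it to a simplex of volume $(n/(4s))^n/n!$, so its probability is at most $(e/4)^n$.

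(c) *$f$ dominates $c$ and $\tau(f)\ge\tau(p)$, where $f\ne p$ and $\min\{s(f),s(p)\}\le64Ks$.* Put $Y_i=t_i(f)-t_i(p)$. These variables are independent of each other and of the delays of $pc$. Given their values, $f$ dominates $c$ with probability $\exp(-s\sum_i\max\{Y_i,0\})$. If $\sum_iY_i\ge0$, then $\sum_i\max\{Y_i,0\}\ge\frac12\sum_i|Y_i|$. So the event has probability at most $\prod_i\mathbb Ee^{-s|Y_i|/2}$.

Each $Y_i$ is a signed sum of the independent delays on the path from $p$ to $f$. The first or the last edge of this path has rate at most $S=64Ks$, so the density of $Y_i$ is at most $S$. Subject to this bound, the expectation is largest when the density equals $S$ on $[-\frac1{2S},\frac1{2S}]$. With $u=s/(4S)=1/(256K)$, we get
$$\mathbb Ee^{-s|Y_i|/2}\le\frac{1-e^{-u}}u\le1-\frac u2+\frac{u^2}6\le e^{-u/3}.$$
Thus (c) has probability at most $e^{-n/(768K)}$.

There are at most $3m^2$ bad events, each of probability at most $e^{-n/(768K)}$. So with probability at least $1-\delta$ none occurs; assume this.

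For each $c\notin H$ we have $q(c)\notin T_c$ and $\tau(q(c))\ge\tau(p(c))$. Excluding (a) and (b) therefore gives
$$s(c)/2\le\sigma(c)\le4s(c),$$
which also holds for $c\in H$. If $s(p(c))\le Ks(c)$, then excluding (c) gives $q(c)=p(c)$. Moreover, $\sigma(p(c))\le4Ks(c)\le8K\sigma(c)$, so $c$ is accepted. Conversely, if $c$ is accepted, then
$$s(q(c))\le2\sigma(q(c))\le16K\sigma(c)\le64Ks(c),$$
and excluding (c) again gives $q(c)=p(c)$. □

**Theorem 10.** *Let $r\ge1$ be an integer and let $0<\delta<1$. Given $n\ge768\,m^{1/r}\ln(3m^2/\delta)$ independent votes from $\mathcal U(T)$, we can compute $r$-estimates of $\omega(T)$ and of the diameter of $T$ in polynomial time, with probability at least $1-\delta$.*

*Proof.* Run Algorithm 1 with $K=m^{1/r}$, and assume the conclusion of Lemma 9. Then $F$ is a subforest of $T$; call the other edges of $T$ *missing*. Along a path down from the root, $s$ starts at $m$, never increases, and stays at least $1$. At each missing edge it drops by a factor greater than $K$. Hence such a path has at most $r-1$ missing edges. If $r=1$ then $F=T$, so assume that $r\ge2$.

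*Pathwidth.* We output $\omega(F)$, which is at most $\omega(T)$. We claim that if every downward path in a subtree of $T$ meets at most $j$ components of $F$, then this subtree has a path decomposition with bags of size at most $j\omega(F)$. The case $j=r$ gives $\omega(T)\le r\omega(F)$.

The claim is clear for $j=1$. For $j>1$, start with an optimal decomposition of the highest component. For each subtree hanging from it by a missing edge, choose an original bag $X$ that contains the point of attachment. Immediately after $X$, insert the bags $X\cup Y$, where $Y$ runs through the decomposition of the hanging subtree given by induction. This yields the required decomposition.

*Diameter.* Let $F_0$ be the component of $F$ containing $H$, and let $D_0$ be its diameter. Let $D_1$ be the largest diameter of any component of $F$. In every component other than $F_0$, the highest vertex is the unique vertex that was not accepted. Define the *reach* of such a component as the largest number of vertices on a path in it that starts at this vertex. Let $h_1\ge h_2\ge\cdots$ be the reaches, padded with zeros. We output $U/r$, where
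$$U=\max\Big\{D_0+\sum_{j=1}^{2r-2}h_j,\ \ D_1+\sum_{j=1}^{2r-4}h_j\Big\}.$$
We must show that the diameter $D$ of $T$ satisfies $D\le U\le rD$.

Split a longest path of $T$ at its highest vertex into two downward paths. If this vertex is in $F_0$, each of the two has at most $r-1$ missing edges. Otherwise each has at most $r-2$. Distinct missing edges enter distinct components. A missing edge, together with the part of the path in the component it enters, has length at most the reach of that component. Hence $D\le U$.

For the other inequality, view the edges of $T$ as unit segments. Let $z$ be the midpoint of a longest path, so that every point is within distance $R=D/2$ of $z$. Let $b\le R$ be the distance from $z$ to $F_0$. Every point of $F_0$ is within $R-b$ of the point of $F_0$ nearest to $z$, so $D_0\le2(R-b)$.

Let $W$ be the path from the root to $z$. Its part outside $F_0$ has length $b$. Each nonzero $h_j$ is the length of a downward path $Q_j$ that consists of a missing edge and a path in the component it enters. The paths $Q_j$ share no edges with each other or with $F_0$, so their overlaps with $W$ have total length at most $b$. Outside $W$, a downward path moves away from $z$ and never returns to $W$. So the part of $Q_j$ outside $W$ has length at most $R$.

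Consequently, $h_1+\dots+h_j\le jR+b$ for every $j$, and
$$U\le\max\{2(R-b)+(2r-2)R+b,\ \ 2R+(2r-4)R+b\}\le2rR=rD.\qquad\square$$

### 5.2 Number of Leaves

**Intuition.** A vertex with a child outside $H$ is followed by that child in every vote, usually after a short time. A leaf is unlikely to be followed in this way by any particular candidate. However, a union bound over all candidates would cost $\log m$ votes. To avoid this, we analyse only the $k+1$ leaves with the largest $\tau$, and show that each of them has at most $k$ relevant followers.

**Algorithm 2** Mark the leaves of $T$

1. Mark every candidate, except those of degree at least $2$ in $T[H]$
2. **for** each pair $c,d$ such that $c$ dominates $d$ and $\tau(d)\le\tau(c)+2n$: unmark $c$
3. **return** the marked candidates

**Theorem 11.** *There is an absolute constant $\gamma$ with the following property. Let $k\ge2$ and $0<\delta\le1/2$, and run Algorithm 2 on $n\ge\gamma\ln(k/\delta)$ independent votes from $\mathcal U(T)$. If $T$ has at most $k$ leaves, then with probability at least $1-\delta$ the output is exactly the set of leaves. If $T$ has more than $k$ leaves, then with probability at least $1-\delta$ the output has more than $k$ elements.*

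*Proof.* Call a leaf *late* if at most $k$ other leaves have larger $\tau$. Ties have probability zero. So all leaves are late if there are at most $k$ of them, and otherwise exactly $k+1$ are late. It suffices to show that internal vertices are unmarked when $T$ has at most $k$ leaves, and that late leaves are marked in every tree.

*Internal vertices.* Suppose that $T$ has at most $k$ leaves, and condition on the tops. For each $s$, at most $k$ vertices $d\notin H$ have $s(d)=s$, because their subtrees are disjoint and each contains a leaf. By (1), the probability that some $d\notin H$ has $\tau(d)-\tau(p(d))>2n$ is at most
$$\sum_{s\ge1}k\,2^ne^{-sn}\le2k(2/e)^n. \tag{3}$$
An internal vertex either has degree at least $2$ in $T[H]$, or has a child outside $H$, which it dominates. So, outside the event in (3), every internal vertex is unmarked.

*Late leaves.* Now let $T$ be arbitrary, and assume that $n\ge2$. By (F3), a leaf $c$ is the top of a vote with probability $\pi_c\le1/m\le1/3$. Hence the probability that some leaf is the top of at least half of the votes is at most
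$$\sum_c\big(4\pi_c(1-\pi_c)\big)^{n/2}\le\sum_c4\pi_c(8/9)^{n/2-1}\le5(8/9)^{n/2}. \tag{4}$$
Condition on tops for which this does not happen.

Fix a leaf $c$ with neighbour $p$. Let $I$ index the votes whose top is not $c$, and put $N=|I|\ge n/2$. For $i\in I$, the delays $E_i=t_i(c)-t_i(p)$ are independent $\mathrm{Exp}(1)$ variables, and they affect the arrival time of no other candidate. Condition on all other delays, and let $\Gamma=\sum_{i\in I}E_i$. Now $c$ is late exactly when $\Gamma$ exceeds a fixed threshold. Therefore, by (1),
$$\Pr(c\text{ is late and }\Gamma<N/2)\le\Pr(c\text{ is late})\cdot(\sqrt e/2)^N. \tag{5}$$

Condition further on a value $\Gamma\ge N/2$ for which $c$ is late. This fixes all values of $\tau$. For each leaf $y\notin H$ with $\tau(y)>\tau(c)$, consider the vertices outside $H$ on the path from $H$ to $y$. Let $d_y$ be the one nearest to $y$ among those with $\tau\le\tau(c)+2n$, if there is any. This defines at most $k$ vertices, all fixed by the conditioning and different from $c$.

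Suppose that $c$ is unmarked. Then it dominates some $d$ with $\tau(d)\le\tau(c)+2n$. As $d$ is dominated, it lies outside $H$. The subtree $T_d$ contains a leaf $y$ of $T$, and $\tau(y)\ge\tau(d)>\tau(c)$. Thus $d_y$ exists and lies in $T_d$, so $c$ dominates $d_y$.

It remains to bound the probability that $c$ dominates a given $d_y$. For $i\in I$, put $Y_i=t_i(d_y)-t_i(p)$; these numbers are fixed. Domination requires $E_i<Y_i$ for all $i\in I$, so we may assume that all $Y_i$ are positive. Since $c$ arrives first in the votes outside $I$,
$$\sum_{i\in I}Y_i\le\Gamma+\tau(d_y)-\tau(c)\le\Gamma+2n\le9\Gamma.$$

The vector $(E_i/\Gamma)_{i\in I}$ is uniform on the unit simplex. It thus has the law of $(\xi_i/\sum_j\xi_j)_{i\in I}$ for independent $\mathrm{Exp}(1)$ variables $\xi_i$, and the latter vector is independent of $\sum_j\xi_j$. By (1), this sum is at most $N$ with probability at least $1/2$. Hence
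$$\begin{aligned}\Pr(E_i<Y_i\text{ for all }i\in I)&\le2\Pr(\xi_i<NY_i/\Gamma\text{ for all }i\in I)\\&=2\prod_{i\in I}\big(1-e^{-NY_i/\Gamma}\big)\le2(1-e^{-9})^N.\end{aligned}$$
The last step holds because $x\mapsto\ln(1-e^{-x})$ is concave and increasing.

Combining this with (5), we get
$$\Pr(c\text{ is late and unmarked})\le\Pr(c\text{ is late})\Big((\sqrt e/2)^{n/2}+2k(1-e^{-9})^{n/2}\Big).$$
This remains true after averaging over the other delays. We then sum over all leaves $c$, using $\sum_c\Pr(c\text{ is late})\le k+1$. Together with (3) and (4), the total failure probability is $O(k^2e^{-\varepsilon n})$ for an absolute constant $\varepsilon>0$. The theorem follows. □

Taking $k=m$, we see that $O(\log m)$ votes reveal which candidates are leaves and which are internal, in every tree. By Theorem 6, finding out where they are attached can take $\Omega(m\log m)$ votes.

## 6 Conclusions

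Under uniform sampling, the five standard measures of niceness have very different costs. In the worst case, approximating the maximum degree within a constant factor takes as many votes as identifying the tree, up to a constant. For the diameter and the pathwidth, each additional unit in the approximation factor lowers the exponent, while fractions of a unit do not. The numbers of leaves and internal vertices, which are the measures used by the Chamberlin–Courant algorithms of Peters *et al.* [2022], can be learned exactly from logarithmically many votes.

Some gaps remain. Our bounds for the diameter differ by a factor of order $(\log\log m)^{1+1/r}$. Our upper bound for pathwidth concerns the bag size $\mathrm{pw}+1$; for $\mathrm{pw}$ itself it has an extra additive error of $r-1$. We have not optimised the constants, and $\gamma$ in particular is large. Finally, it would be interesting to know how the cost of estimating the maximum degree falls when $\alpha$ grows with $m$.
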